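# An Undecidability Theorem Separating the Standard and Modified Augmented Lagrangian Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanzow and Steck showed by an example that the standard augmented Lagrangian method lacks a convergence property of its modified (safeguarded) counterpart. We prove that convergence of the standard method is in fact undecidable. For any fixed rational algorithmic parameters, we turn each two-counter machine into a problem with seven variables and semialgebraic $C^2$ data. The objective is strongly convex, the feasible set is convex and satisfies LICQ, and the infeasibility measure has no infeasible stationary point. The modified method solves all these problems within a common iteration bound. The standard method, started at zero with zero multipliers, converges if and only if the machine halts. This holds for inexact subproblem solutions computed by any warm-started descent method which obeys a step length bound and a sufficient decrease condition, with constants fixed in advance. In the same setting, the standard method has no computable iteration bound, even on the instances where it converges.

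## 1 Introduction

This report asks how far the global behaviour of the augmented Lagrangian method (ALM) can be predicted. We consider

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le 0 \tag{1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. The *standard ALM* [12, 18] passes its multiplier estimate unchanged to the next subproblem. The *modified ALM* [3, 5] first replaces it by a vector from a fixed box. Every limit point of the modified ALM is stationary for $\|g_+\|^2$, its feasible limit points are KKT points under weak constraint qualifications, and iteration bounds are available [5, 6].

Kanzow and Steck [13] showed that the standard ALM can have a feasible limit point which satisfies LICQ but is not a KKT point. Their example selects local minimizers alternately from two basins, and it has an infeasible stationary point of $\|g_+\|^2$ at which both methods accumulate. It therefore leaves open whether the standard ALM has a theory of its own when it is warm-started and the problem has no such defect. Sufficient conditions are known for variants with unsafeguarded updates, for instance when a feasible point is available [11] or under uniform LICQ [15]. The safeguard can also be weakened, as long as the multiplier estimates grow more slowly than the penalty parameter [4, 9]. What one would like is a checkable criterion which tells exactly when safeguarding can be omitted, and an iteration bound for that case.

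We show that neither exists. Theorem 3.1 makes the standard ALM follow an arbitrary discrete dynamical system, up to geometrically decaying errors, on a problem which the modified ALM solves from every starting point. Theorem 2.4 deduces that convergence of the standard ALM encodes the halting problem. The starting point is the observation in [13] that the ratio of multiplier to penalty parameter need not tend to zero. We use this ratio as a memory, and the growth of the penalty parameter supplies the precision which an unbounded computation needs.

Simulating machines by piecewise affine maps is classical [7, 14, 17], and Section 4 adapts that idea. Related results on algorithms include PSPACE-hardness for the simplex method [10] and for online gradient descent [8], and Turing completeness of learning dynamics in games [2]. We know of no such result for multiplier methods.

Section 2 describes the methods and states the main theorem. Section 3 constructs a programmable example and analyses both methods on it. Section 4 completes the proof, and Section 5 discusses its scope.

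**Notation:** We write $v_+=\max\{0,v\}$, componentwise. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Scalar functions act componentwise on vectors, and $\mathbb Z_3$ denotes the integers modulo 3.

## 2 Preliminaries

The augmented Lagrangian of (1) is

$$L_\rho(x,u)=f(x)+\frac\rho2\left\|\left(g(x)+\frac u\rho\right)_+\right\|^2 .$$

Throughout, we fix rational numbers $\rho_0>0$, $\gamma>1$, $\tau,\sigma\in(0,1)$, $\Lambda>0$, and positive tolerances $\varepsilon_k\to0$. We call these the *parameters*.

### 2.1 The Two Methods

We use the algorithms of [13].

**Algorithm 2.1.** *(Standard and modified ALM)*

(S.0) Choose $x^0\in\mathbb R^n$ and $\lambda^0\ge0$, and put $k:=0$.

(S.1) Stop if $(x^k,\lambda^k)$ satisfies the KKT conditions.

(S.2) In the standard ALM, put $u^k:=\lambda^k$. In the modified ALM, pick any $u^k\in[0,u^{\max}]^m$. Find $x^{k+1}$ with

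$$\|\nabla_xL_{\rho_k}(x^{k+1},u^k)\|\le\varepsilon_k. \tag{2}$$

(S.3) Put $\lambda^{k+1}:=(u^k+\rho_kg(x^{k+1}))_+$ and $V^{k+1}:=\|\min\{-g(x^{k+1}),u^k/\rho_k\}\|$.(S.4) Put $\rho_{k+1}:=\rho_k$ if $k=0$ or $V^{k+1}\le\tau V^k$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise. Increase $k$ and return to (S.1).

A run which stops is regarded as constant from then on.

**Definition 2.2.** *A run is* warm-started *if each $x^{k+1}$ is the first point satisfying (2) in a sequence $v^0=x^k,v^1,v^2,\dots$ such that, with $L=L_{\rho_k}(\cdot,u^k)$,*

$$\|v^{l+1}-v^l\|\le\Lambda,\qquad L(v^l)-L(v^{l+1})\ge\sigma\,\|\nabla L(v^l)\|\,\|v^{l+1}-v^l\|. \tag{3}$$

The second inequality is the descent condition of [1]. The gradient method with Armijo backtracking and step lengths capped at $\Lambda$ satisfies (3), and it reaches (2) in finitely many steps if $f$ is coercive. Armijo methods with capped steps and a uniform angle condition satisfy (3) for a suitable $\sigma$.

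**Definition 2.3.** *Problem (1) is* benign *if $f$ and $g$ are $C^2$ and*

*(a) $f$ is a strongly convex quadratic and the feasible set is convex;*

*(b) LICQ holds at every feasible point, and every stationary point of $\|g_+\|^2$ is feasible;*

*(c) there is exactly one KKT point $\bar x$, and it satisfies strict complementarity and second-order sufficiency.*

Consider a family of benign problems with a common solution $\bar x$. We say that the modified ALM *solves the family uniformly* if two properties hold for every $u^{\max}\ge0$:

- Every run, warm-started or not, converges to $\bar x$.
- For each $\varepsilon>0$ there is a $k(\varepsilon)$, common to all problems and runs, such that $\|x^k-\bar x\|\le\varepsilon$ for some $k\le k(\varepsilon)$.

### 2.2 The Main Result

A *two-counter machine* has states $0,\dots,Q$ and two nonnegative integer counters. It starts in state 0 with both counters zero. Depending on the state and on which counters vanish, it either halts, or enters a prescribed state and changes each counter by $-1$, $0$ or $1$. A zero counter is never decreased. It is undecidable whether a given machine halts [16].

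**Theorem 2.4.** *For fixed parameters, one can compute from each two-counter machine $\mathcal M$ a benign problem $P_{\mathcal M}$ with $n=7$ and $m=23$, whose data are semialgebraic and given by formulas with rational constants, such that the following holds.*

*(a) All $P_{\mathcal M}$ have the same objective and feasible set, and the modified ALM solves them uniformly.*

*(b) If $\mathcal M$ halts after $i$ steps, then every warm-started run of the standard ALM from $(x^0,\lambda^0)=(0,0)$ converges to $\bar x$, but $\|g_+(x^k)\|\ge1$ for $k\le i$.*

*(c) If $\mathcal M$ does not halt, then in every such run $(x^k)$ is bounded and $\|g_+(x^k)\|\ge1$ for all $k$.*

**Corollary 2.5.** *Consider warm-started runs of the standard ALM from $(0,0)$ on the problems $P_{\mathcal M}$. It is undecidable whether the iterates converge to the solution, and whether they have a feasible limit point. On the instances where they converge to the solution, no computable function of the problem description bounds the first $k$ with $\|g_+(x^k)\|<1$.*

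*Proof.* By Theorem 2.4, both properties are equivalent to the halting of $\mathcal M$. A computable iteration bound would bound the halting time, so halting could be decided by simulation. □

## 3 A Programmable Example

Put $\theta:=1/\gamma$ and $Z:=[-\frac12,\frac12]^d$. This section proves the following result.

**Theorem 3.1.** *Fix the parameters, $d\ge1$ and $\eta>0$. To each $C^2$ map $T:\mathbb R^d\to Z$ and each $p^1\in Z$ there corresponds a benign problem with $n=d+4$ and $m=6d+5$ with the following properties.*

*(a) The objective and feasible set do not depend on $(T,p^1)$, and the modified ALM solves these problems uniformly.*

*(b) Take a warm-started run of the standard ALM from $(0,0)$. Let $z^k$ be the last $d$ coordinates of $x^k$, put $p^k:=T(z^k)$ for $k\ge2$, and let $k^*\le\infty$ be the first $k$ with $p^k_1<0$. Then*

$$\|z^{k+1}-p^k\|_\infty\le\eta\,\theta^{k-1}\qquad(1\le k<k^*).$$

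*The iterates with $k\le k^*$ lie in a fixed bounded set and satisfy $\|g_+(x^k)\|\ge1$.*

*(c) If, in (b), $k^*<\infty$ and $p_1^{k^*}=-\frac12$, then $x^k\to\bar x$.*

### 3.1 The Construction

We write $x=(Nw,\xi)$ with $w\in\mathbb R$ and $\xi=(t,z)\in\mathbb R^3\times\mathbb R^d$. The variable $w$ leads to the feasible set, $t$ is a clock with three phases, and $z$ is the simulated state. While the clock runs and the state is not a halting state, a barrier keeps $w$ small. Safeguarding stops the clock and thereby removes the barrier.

We choose positive rational constants in the order

$$\alpha,\ B,\ R,\ \delta,\ K,\ \mu,\ H,\ N,\ S.$$

Each of $\alpha,\delta,\mu$ is sufficiently small, and each of the others is sufficiently large, depending on its predecessors, $d$, $\eta$ and the parameters. None depends on $T$ or $p^1$. The letter $C$ denotes constants which depend only on $\gamma$ and $d$.

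**Auxiliary functions.** Let $\chi(v)$ equal $0$ for $v\le0$, $10v^3-15v^4+6v^5$ on $[0,1]$, and $1$ for $v\ge1$. Then $\chi$ is $C^2$, $0\le\chi'\le2$, and $\chi'\ge1$ on $[\frac13,\frac23]$. Define

$$\operatorname{sat}(v):=\int_0^v\big(1-\chi(|u|-1)\big)\,du,\qquad \operatorname{co}(v):=\frac{64-v^2}{64+v^2},\qquad \operatorname{si}(v):=\frac{16v}{64+v^2}.$$

We use the following facts.

- The function $\operatorname{sat}$ is nondecreasing, is the identity on $[-1,1]$, and satisfies $|\operatorname{sat}|\le\frac32$. Its derivative is at least $\frac12$ on $[-\frac32,\frac32]$ and vanishes for $|v|\ge2$.
- We have $\operatorname{co}^2+\operatorname{si}^2=1$. On $[-\frac12,\frac12]$, $\operatorname{co}\ge\frac9{10}$ and $|\operatorname{si}|\le\frac18$. On $[-\frac32,\frac32]$, $|\operatorname{si}|\le\frac38$ and $\frac15\le\operatorname{si}'\le\frac14$.

**The clock.** For $i=1,2,3$, let $\beta_i:=\frac{\theta}{1-\theta}+\frac{2\theta^i}{1-\theta^3}$. Put $\beta:=(\beta_2+\beta_3)/2$ and $\Delta:=(\beta_2-\beta_3)/2>0$. Direct calculation gives

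$$\beta_1=\theta(\beta_3+3),\quad \beta_2=\theta(\beta_1+1),\quad \beta_3=\theta(\beta_2+1),\quad 2\theta-(1-\theta)\beta=\gamma\Delta. \tag{4}$$

Define

$$G_j:=2+\operatorname{sat}(t_j)\quad(j\in\mathbb Z_3),\qquad G_c:=B-\frac{1-\theta}{B}\sum_{j}\Big(\frac12G_j^2+\beta G_j\Big).$$

These four functions are positive, and $|G_c-B|\le1-\theta$ for large $B$.

**The registers.** Let $a_j:=\chi(2t_j)$. Register $j\in\mathbb Z_3$ consists of the $2d$ functions

$$G^\pm_{j,i}:=\alpha\Big[a_j\,(\operatorname{co}\pm\operatorname{si})\big(T_i(\operatorname{sat}z)\big)\mp\theta\,a_{j+1}\operatorname{si}(\operatorname{sat}z_i)-2a_{j+2}\Big],\qquad i=1,\dots,d.$$

The three terms will write, read and erase the register. Let $I$ index the $6d+4$ functions $G$. One further constraint will carry the index $*$.

**Definition 3.2.** *A vector $s\ge0$ indexed by $I\cup\{*\}$ is* in phase $j\in\mathbb Z_3$ with content $p\in Z$ *if*

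*(a) $|s_{j-i}-\beta_i|\le\Delta/4$ for $i=1,2,3$, and $|s_c-\frac{\theta B}{1-\theta}|\le1$;*

*(b) $s^\pm_{j,i}=0$, $\ s^\pm_{j-1,i}=\theta\alpha(\operatorname{co}\pm\operatorname{si})(p_i)$ and $s^\pm_{j+1,i}\le2\alpha$ for all $i$;*

*(c) $s_*\le2H/(1-\theta)$.*

Let $R$ bound all $|G_i|$, and all $s_i$ permitted by (a) and (b), for $i\in I$. Let $(\bar s_i)_{i\in I}$ satisfy (a) with zero errors and (b) with $\bar s^\pm_{j+1,i}=0$, where $j=1$ and $p=p^1$.

**The problem.** Put

$$\begin{aligned}
A(w)&:=\delta w+30mR^2\big[\chi(w/3)+\chi((w-8)/3)\big], & W(\xi)&:=\textstyle\sum_i(|\xi_i|-1)_+^3,\\
b(w)&:=2w\,[\chi(w-3)-\chi(w-7)], & D(\xi)&:=(a_0+a_1+a_2)\,\chi(4z_1+\tfrac32).
\end{aligned}$$

Note that $0\le b\le16$, that $b$ vanishes outside $[3,8]$, and that $b(w)=2w$ on $[4,7]$. Define

$$\begin{aligned}
F&:=\frac{\delta}{44}(w+22)^2+\frac\mu2\|\xi\|^2,\\
h_*&:=H+\frac UH,\qquad\text{where } U:=-A(w)+KW(\xi)+\delta\,b(w)D(\xi),\\
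h_i&:=\big(1-\chi(w-1)\big)\bar s_i+\big(\chi(w-1)-\chi(w-9)\big)G_i(\xi)-\chi(w-9)R\qquad(i\in I).
\end{aligned}$$

Thus $|h_i|\le R$ for $i\in I$, and $h_i$ equals $\bar s_i$ for $w\le1$, $G_i$ for $2\le w\le9$, and $-R$ for $w\ge10$. We take $H\ge10$ so large that

$$h_*\ge H-1\ \text{ if } w\le11,\qquad h_*\le H+1\ \text{ if } w\ge0,\ \|\xi\|_\infty\le2,\qquad H-1>\tau(H+1+mR). \tag{5}$$

The problem of Theorem 3.1 is given by

$$f(x):=S^2\rho_0F(w,\xi),\qquad g(x):=S\,h(w,\xi).$$

### 3.2 The Subproblems

For $\nu\in[0,1]$ and $s\ge0$, write

$$y:=(h+s)_+,\qquad \Phi:=\nu F+\tfrac12\|y\|^2,\qquad \omega:=y_*/H .$$

With $\nu=\nu_k:=\rho_0/\rho_k$ and $s=s^k:=u^k/(S\rho_k)$, we have $L_{\rho_k}(x,u^k)=S^2\rho_k\Phi(w,\xi)$. At $x^{k+1}$,

$$\lambda^{k+1}=S\rho_ky,\qquad V^{k+1}=S\|\max\{h,-s^k\}\|,\qquad \|\nabla\Phi\|_\infty\le\nu_ke_k, \tag{6}$$

where $e_k:=N\varepsilon_k/(S^2\rho_0)$ and $\nabla\Phi$ is taken with respect to $(w,\xi)$. We choose $S\ge1$ so that $e_k\le\mu$ for all $k$.

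By (5), $\omega\ge\frac9{10}$ for $w\le11$. Differentiation gives

$$\partial_w\Phi=\nu\delta\Big(1+\frac w{22}\Big)-\omega A'(w)+\omega\delta\,b'(w)D+\sum_{i\in I}y_i\,\partial_wh_i. \tag{7}$$

For $2\le w\le9$ and $l\in\mathbb Z_3$,

$$\partial_{t_l}\Phi=\operatorname{sat}'(t_l)\,q_l+\omega K\partial_{t_l}W+\nu\mu t_l+\omega\delta b\,\partial_{t_l}D+r_l, \tag{8}$$

where

$$q_l:=G_l+s_l-\frac{(1-\theta)y_c}{B}(G_l+\beta)$$

and $r_l$ comes from the registers. If all register components of $s$ are at most $2\alpha$, then $|r_l|\le C\alpha^2$.

We call $\omega K\partial_{\xi_i}W$ the *wall term*. It vanishes for $|\xi_i|\le1$ and never has the sign opposite to $\xi_i$. For $w\le11$, its modulus is at least $2K(|\xi_i|-1)_+^2$. If $|\xi_i|\ge2$, then $\partial_{\xi_i}\Phi$ consists only of the wall term and $\nu\mu\xi_i$.

The first lemma shows that only the barrier can hold back $w$, and that it cannot do so if the $s_i$ are small.

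**Lemma 3.3.** *Let $s_i\le R$ for $i\in I$, and let $\nu\le\frac12$ or $s_*\ge\nu H$. If $w\le11$ and $\|\nabla\Phi(w,\xi)\|_\infty\le\mu$, then*

*(a) $3\le w\le8$ and $D(\xi)>0$;*

*(b) $s_i>2\alpha$ for some $i\in I$.*

*Proof.* (a) The sum in (7) vanishes unless $w\in[1,2]\cup[9,10]$. There it is at most $8mR^2$, while $A'\ge\delta+10mR^2$. If (a) fails, then $b'D=0$, and hence

$$\partial_w\Phi\le\tfrac32\nu\delta-\omega\delta\le-\delta/10.$$

The last inequality uses $\omega\ge\frac9{10}$ if $\nu\le\frac12$, and $\omega\ge\nu+\frac9{10}$ if $s_*\ge\nu H$. This is a contradiction for small $\mu$.

(b) Suppose that $s_i\le2\alpha$ for all $i\in I$. Since $D>0$, some $t_l$ is positive, so $G_l\ge2$. From $|y_c-B|\le2$ and (4),

$$q_l\ge\theta G_l-(1-\theta)\beta-C/B\ge\Delta/2.$$

The first four terms of (8) are therefore nonnegative. The first is at least $\Delta/4$ if $t_l\le\frac32$, and the second is at least $K/2$ otherwise. Thus $\partial_{t_l}\Phi\ge\Delta/4-C\alpha^2>\mu$, a contradiction. □

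The next lemma describes one step of the computation. Put $\kappa:=\theta^2\alpha^2/50$.

**Lemma 3.4.** *Let $s$ be in phase $j$ with content $p$, where $p_1\ge0$ or $p_1=-\frac12$. Let $2\le w\le9$ and $e:=\|\nabla_\xi\Phi(w,\xi)\|_\infty\le\mu$. Put $t_j^*:=1$ and $t_l^*:=-1$ for $l\ne j$. Then*

*(a) $1<t_l^*t_l\le1+CK^{-1/2}$ for all $l$;*

*(b) $\|z-p\|_\infty\le(e+2\nu\mu)/\kappa\le\frac18$;*

*(c) $D(\xi)=1$ if $p_1\ge0$, and $D(\xi)=0$ if $p_1=-\frac12$;*

*(d) $\theta y$ is in phase $j+1$ with content $T(z)$.*

*Proof.* The wall term forces $\|\xi\|_\infty<2$. Hence $\omega\le C$ by (5) and Definition 3.2(c).

(a) Since $|y_c-B/(1-\theta)|\le2$, we have $|q_l-(s_l-\beta)|\le C/B$. Definition 3.2(a) then gives, for every $t$,

$$t_l^*q_l\le-\Delta/2,\qquad |q_l|\le C. \tag{9}$$

The last three terms of (8) have total modulus at most $2\mu+C\delta+C\alpha^2\le\Delta/8$.

Suppose that $t_l^*t_l\le1$. After multiplication by $t_l^*$, the first two terms of (8) are nonpositive. The first is at most $-\Delta/4$ if $t_l^*t_l\ge-\frac32$, and the second is at most $-K/2$ otherwise. This gives $|\partial_{t_l}\Phi|\ge\Delta/8>\mu$, which is excluded. Hence $t_l^*t_l>1$, and (8) yields $2K(|t_l|-1)^2\le C$.

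(b), (c) By (a), $a_j=1$ and $a_l=0$ for $l\ne j$. For this $t$ and every $z$, the register components of $y$ are

$$\begin{aligned}
y^\pm_{j,i}&=\alpha(\operatorname{co}\pm\operatorname{si})\big(T_i(\operatorname{sat}z)\big),\qquad y^\pm_{j+1,i}=0,\\
y^\pm_{j-1,i}&=\theta\alpha\big[\operatorname{co}(p_i)\pm\big(\operatorname{si}(p_i)-\operatorname{si}(\operatorname{sat}z_i)\big)\big]\in(0,2\alpha).
\end{aligned} \tag{10}$$

Because $\operatorname{co}^2+\operatorname{si}^2=1$, their contribution to $\Phi$ is

$$d\alpha^2+\theta^2\alpha^2\sum_i\Big[\operatorname{co}(p_i)^2+\big(\operatorname{si}(\operatorname{sat}z_i)-\operatorname{si}(p_i)\big)^2\Big]. \tag{11}$$

This is the key point: $T$ enters the new multiplier (10), but has dropped out of (11).

Neither the $z_i$-derivative of (11) nor the wall term has the sign opposite to $z_i-p_i$. The former has modulus at least $\kappa|z_i-p_i|$ if $|z_i|\le\frac32$. Otherwise, the latter has modulus at least $K/2\ge\kappa|z_i-p_i|$. Consequently,

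$$\kappa|z_i-p_i|\le e+2\nu\mu+C\delta\,|\partial_{z_i}D|.$$

For small $\delta$ and $\mu$, this implies $\|z-p\|_\infty\le\frac18$. Then $z_1\ge-\frac18$ if $p_1\ge0$, and $z_1\le-\frac38$ if $p_1=-\frac12$. This proves (c) and shows that $\nabla_zD=0$, so (b) follows.

(d) Since $\operatorname{sat}z=z$, part (b) of Definition 3.2 follows from (10). By (a), $G_j$ is within $CK^{-1/2}$ of $3$, and the other two $G_l$ are within $CK^{-1/2}$ of $1$. By (4), the new clock errors are at most $\theta(\Delta/4+CK^{-1/2})\le\Delta/4$. The new error in component $c$ is at most $\theta(2-\theta)\le1$. Finally, $\theta y_*\le\theta\big(\frac{2H}{1-\theta}+2H\big)\le\frac{2H}{1-\theta}$. □

We next show that the inner solver cannot cross the barrier.

**Lemma 3.5.** *Suppose that in a warm-started run $s^k$ is in some phase with content $p$, where $p_1\ge0$, and that*

$$s^k_*\ge\nu_kH,\qquad 0\le w^k\le4,\qquad \|\xi^k\|_\infty\le2. \tag{12}$$

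*Then $3\le w^{k+1}<4$.*

*Proof.* We have $\Phi\ge0$ and $\Phi(w^k,\xi^k)\le\bar\Phi$, where $\bar\Phi$ depends only on the constants chosen before $N$. Take $N\ge\max\{1,2\Lambda,2\bar\Phi/(\sigma\mu)\}$. Then an inner step changes $w$ by at most $\frac12$.

Suppose that some inner iterate has $w\ge6$, and let $w''\in[6,7]$ be the first such value. Before this iterate, the steps which start at points with $w\in[4,5]$ have total length at least $N/2$. By (3), one of these points, say $(w',\xi')$, satisfies

$$\|\nabla_\xi\Phi(w',\xi')\|\le2\bar\Phi/(\sigma N)\le\mu.$$

Let $\xi''$ minimize the coercive function $\Phi(w'',\cdot)$. By descent, $\Phi(w'',\xi'')\le\Phi(w',\xi')$.

Lemma 3.4 applies at both points, and $D=1$ at both. We bound the change in each part of $\Phi$ from $(w',\xi')$ to $(w'',\xi'')$.

- The function $U$ increases by at least $\delta(w''-w')-KW(\xi')\ge\delta-CK^{-1/2}\ge\delta/2$. Since $\omega\ge\frac9{10}$, the term $\frac12y_*^2$ increases by at least $\delta/4$.
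- The four clock terms depend only on $t$, and their sum has gradient at most $C$ by (9). It decreases by at most $CK^{-1/2}$.
- The register terms (11) decrease by at most $C(\mu/\kappa)^2$.
- The term $\nu F$ decreases by at most $C\mu$.

For large $K$ and small $\mu$, the total change is positive, a contradiction. Hence $w^{k+1}<6$.

Lemmas 3.3(a) and 3.4(c) now give $w^{k+1}\ge3$ and $D(\xi^{k+1})=1$. If $w^{k+1}\ge4$, then (7) would give $\partial_w\Phi\ge\omega\delta>\mu$, contrary to (6). □

It remains to describe the region $w>11$. There the $h_i$ with $i\in I$ equal $-R$, and

$$h_*=\frac{KW(\xi)-\delta(w-\bar w)}{H},\qquad\text{where }\bar w:=\frac{H^2-60mR^2}{\delta}>11. \tag{13}$$

Put $\bar\ell:=H(1+\bar w/22)$.

**Lemma 3.6.** *Let $\nu>0$, $w>11$ and $\|\nabla\Phi(w,\xi)\|_\infty\le\nu e$ with $e\le\mu$. Then $\|\xi\|_\infty\le e/\mu$, $y_*\ge\nu H$, and*

$$y_*-s_*=-\frac\delta H(w-\bar w),\qquad \Big|\frac{y_*}\nu-\bar\ell-\frac H{22}(w-\bar w)\Big|\le\frac{He}\delta. \tag{14}$$

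*In particular,*

$$\Big(\frac H{22}+\frac{\delta}{H\nu}\Big)|w-\bar w|\le\Big|\frac{s_*}\nu-\bar\ell\Big|+\frac{He}\delta. \tag{15}$$

*Proof.* Here $\partial_{\xi_i}\Phi$ is $\nu\mu\xi_i$ plus the wall term. Hence $|\xi_i|\le e/\mu\le1$ and $W(\xi)=0$. Equation (7) gives $|y_*/\nu-H(1+w/22)|\le He/\delta$, which is the inequality in (14). Since $w>11$ and $\mu\le\delta/2$, it also gives $y_*\ge\nu H>0$. Thus $y_*-s_*=h_*$, which is the equation in (14). Eliminating $y_*$ yields (15). □

We can now verify that the problem is benign. By (5) and (13), the feasible set is the convex set $\{KW(\xi)\le\delta(w-\bar w)\}$. Only $h_*$ can be active there, and $\partial_wh_*\ne0$, so LICQ holds. By convexity, the only KKT point is the minimizer $\bar x=(N\bar w,0)$. The multiplier of the active constraint is positive and $h_*$ is affine near $\bar x$, which gives Definition 2.3(c). Finally, Lemma 3.3(b) with $\nu=0$ and $s=0$ excludes stationary points of $\|h_+\|^2$ with $w\le11$. For $w>11$, stationarity in $w$ forces $(h_*)_+=0$.

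### 3.3 The Standard Method

*Proof of Theorem 3.1(b).* For $k=0$ we have $\nu=1$ and $s=0$. At the origin, $h_*=H$ and $A'(0)=\delta$, so $\nabla\Phi(0)=0$. Therefore

$$x^1=0,\qquad \nu_1=1,\qquad s^1_*=H,\qquad s^1_i=\bar s_i\quad(i\in I).$$

We claim that for all finite $k$ with $1\le k\le k^*$, condition (12) holds, $\nu_k=\theta^{k-1}$, and $s^k$ is in phase $k\bmod3$ with content $p^k$. This is true for $k=1$.

Assume the claim for some $k<k^*$. Lemma 3.5 gives $3\le w^{k+1}<4$, so Lemma 3.4 applies at $x^{k+1}$. With (6), it yields $\|\xi^{k+1}\|_\infty\le2$ and

$$\|z^{k+1}-p^k\|_\infty\le3\nu_k\mu/\kappa\le\eta\,\theta^{k-1}.$$

By (5) and (6),

$$V^{k+1}\ge S(H-1)>\tau S(H+1+mR)\ge\tau V^k.$$

The penalty parameter is therefore increased, so $\nu_{k+1}=\theta\nu_k$ and $s^{k+1}=\theta y$. Lemma 3.4(d) gives the next phase and content, and $s_*^{k+1}\ge\theta s_*^k\ge\nu_{k+1}H$. This proves the claim. Boundedness follows from (12), and (5) gives $g_*(x^k)\ge S(H-1)\ge1$. □

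*Proof of Theorem 3.1(c).* Let $k=k^*$. If $w^{k+1}\le11$, then Lemma 3.3(a) gives $w^{k+1}\in[3,8]$ and $D>0$, whereas Lemma 3.4(c) gives $D=0$. Hence $w^{k+1}>11$.

Since $h_i=-R$ there, $s_i^{k+1}=0$ for $i\in I$. Moreover, $s_*^{k+1}/\nu_{k+1}=y_*/\nu_k\ge H$ by Lemma 3.6. Lemma 3.3(b) then gives $w^{k+2}>11$, and by induction all later iterates satisfy $w>11$.

Put $\ell_k:=s^k_*/\nu_k$. For $k\ge k^*$, (14) and (15) imply

$$|\ell_{k+1}-\bar\ell|\le\frac{|\ell_k-\bar\ell|}{1+22\delta/H^2}+\frac{2He_k}{\delta}.$$

As $e_k\to0$, we obtain $\ell_k\to\bar\ell$. Lemma 3.6 now yields $w^k\to\bar w$ and $\xi^k\to0$. □

### 3.4 The Modified Method

*Proof of Theorem 3.1(a).* We have seen that the objective and feasible set do not depend on $(T,p^1)$. Fix $u^{\max}$. All bounds below are independent of $T$, $p^1$ and the run. Note that $s^k/\nu_k=u^k/(S\rho_0)$ is bounded.

If $\nu_k$ is sufficiently small, then $w^{k+1}>11$ by Lemma 3.3(b), and $|w^{k+1}-\bar w|=O(\nu_k)$ by (15). If $V^{k+1}<S(H-1)$, then $w^{k+1}>11$ by (5), and $|w^{k+1}-\bar w|\le HV^{k+1}/(S\delta)$ by (14). In both cases $\|\xi^{k+1}\|_\infty\le e_k/\mu$.

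Hence, given $\varepsilon>0$, there are $k_1\ge1$ and $\nu',V'>0$ such that

$$\|x^{k+1}-\bar x\|\le\varepsilon\quad\text{whenever } k\ge k_1\text{ and }\big(\nu_k\le\nu'\text{ or }V^{k+1}\le V'\big). \tag{16}$$

By (S.4), $\nu_k\to0$ or $V^k\to0$. Thus $x^k\to\bar x$.

For the uniform bound, observe that $|\xi_i|\ge2$ implies $|\partial_{\xi_i}\Phi|\ge2\nu\mu$, and that $w\le-23$ implies $\partial_w\Phi\le-\nu\delta/22<-\nu\mu$. By (6), neither occurs at $x^{k+1}$. So $h$ is bounded above at these iterates, and $V^k\le\bar V$ for some constant $\bar V$.

Choose positive integers $i_1,i_2$ with $\theta^{i_1}\le\nu'$ and $\tau^{i_2}\bar V\le V'$. Consider $i_1$ consecutive blocks of $i_2$ iterations, starting at $k_1$. Either every block contains an increase of the penalty parameter, or some block contains none. In both cases (16) applies, and we may take $k(\varepsilon)=k_1+i_1i_2+1$. □

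## 4 Simulating a Machine

We now choose $T$ so that it preserves relative errors. The errors in Theorem 3.1(b) then only add up.

*Proof of Theorem 2.4.* Prepend $Q$ idle states to $\mathcal M$ and renumber the original states as $Q,\dots,2Q$. This only delays halting. Let $\pi^i$ be the triple consisting of the state and the two counters after $i$ steps. All its entries are now at most $2i$.

Choose a rational $\zeta\in(\frac12,1)$ with $\zeta^8>\theta$, and put

$$d:=3,\qquad \eta:=\tfrac14(1-\zeta)(1-\theta\zeta^{-8}),\qquad E_l(\pi):=\tfrac14\zeta^{4\pi_l}\ \ (l=1,2,3),\qquad p^1:=E(\pi^0).$$

Let $J_q:=[\frac14\zeta^{4q+1},\frac14\zeta^{4q-1}]$ and $J_+:=[0,\frac14\zeta^3]$. The boxes

$$J_q\times J'\times J'',\qquad 0\le q\le2Q,\quad J',J''\in\{J_0,J_+\},$$

are pairwise disjoint. Each specifies a state and which counters vanish, and hence an instruction.

If the instruction is to halt, put $T:=(-\frac12,0,0)$ on the box. Otherwise, it adds a fixed integer vector $v$ to $\pi$, and we put $T_l(z):=\zeta^{4v_l}z_l$. These linear maps send their boxes into $[0,\frac1{4\zeta}]^3$, which lies in the interior of $Z$. Multiply all these maps by cutoffs built from $\chi$, equal to 1 on the boxes and supported in small disjoint neighbourhoods, and add the results. This defines a piecewise polynomial $C^2$ map $T:\mathbb R^3\to Z$ with rational coefficients, computable from $\mathcal M$.

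Let $P_{\mathcal M}$ be the corresponding problem of Theorem 3.1. Its other constants are rational and independent of $\mathcal M$. Hence it is semialgebraic and computable from $\mathcal M$, and (a) follows from Theorem 3.1(a).

We claim that, as long as $\pi^i$ is defined, $k^*>i+1$ and

$$\left|\frac{z_l^{i+2}}{E_l(\pi^i)}-1\right|\le4\eta\sum_{r=0}^{i}(\theta\zeta^{-8})^r\le1-\zeta\qquad(l=1,2,3). \tag{17}$$

For $i=0$, this is Theorem 3.1(b). If (17) holds for $i$, then the ratios in (17) lie in $[\zeta,\zeta^{-1}]$, so $z^{i+2}$ lies in the box of $\pi^i$. Unless the machine halts, $p^{i+2}=T(z^{i+2})$ is positive and has the same relative errors with respect to $E(\pi^{i+1})$. Moreover,

$$\|z^{i+3}-p^{i+2}\|_\infty\le\eta\,\theta^{i+1},\qquad E_l(\pi^{i+1})\ge\tfrac14\zeta^{8(i+1)}.$$

This proves the claim for $i+1$.

If the machine never halts, then $k^*=\infty$, and Theorem 3.1(b) gives (c). If it halts in $\pi^i$, then $k^*=i+2$ and $p_1^{k^*}=-\frac12$, so Theorem 3.1(b) and (c) give (b). □

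## 5 Final Remarks

The problems $P_{\mathcal M}$ share their objective and feasible set, and differ only in redundant constraints. The modified ALM solves them within one common iteration bound, whereas the standard ALM runs the program stored in those constraints. Every computable sufficient condition for convergence of the warm-started standard ALM must therefore miss benign problems on which it does converge. No idealized inner solver is involved: for computable rational tolerances, the runs can be carried out by the Armijo gradient method in exact rational arithmetic.

The result has limits. The problems depend on the parameters and are very badly scaled, so we make no claim about typical instances or floating-point runs. Definition 2.2 does not cover global minimization of the subproblems, or Newton-type solvers without a uniform constant $\sigma$. The data are piecewise rational rather than polynomial, and no constraint qualification is asserted at infeasible points. We leave open whether Theorem 2.4 holds for polynomial data, or under the extended Mangasarian–Fromovitz condition used in [13].
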